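# Worst-Case Deviations from Matching in Linear Learning Models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Most predictions of a learning model are derived for one schedule of reinforcement at a time. The matching theorem of Estes and Suppes ([6], Theorem 7.1) is an exception. Suppose that some response is reinforced on every trial, and that a given response is reinforced infinitely often. Then the sum of its probabilities over the first $N$ trials, divided by the number $S_N$ of its reinforcements, tends to one. The schedule may depend on the subject's past behavior in any way.

What an experimenter records, however, is the number $R_N$ of occurrences of the response in a finite series. The theorem does not say how far $R_N$ may stray from $S_N$. We shall answer this question for the least favorable schedule.

Earlier results are of two kinds. For particular schedules there are variance formulas ([6], Section 8), central limit theorems [16], and studies of other notions of matching [17]. For arbitrary schedules, the best results known to us come from general martingale theory. It gives $R_N/S_N\to1$ almost surely when $S_N\to\infty$ (Lévy's form of the Borel–Cantelli lemma; see [7]), together with exponential bounds and a law of the iterated logarithm ([7], [8], [13], [18]). When expressed through the proportion $\rho$ of reinforcements, these yield the variance $\rho(1-\rho)$ and the large-deviation exponent of coin tossing. We shall see that for $0<\rho<1$ both can be strictly improved.

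Our main result, Theorem 5.1, is that whenever every trial is reinforced,
$$P(R_N\ge m,\ S_N\le k)\le C\,P(B_{N,k}+Y\ge m).$$
Here $B_{N,k}$ is the steady-state number of responses when $k$ reinforcements are spread evenly over $N$ trials. The independent term $Y$ accounts for the initial response probability, and its mean is at most $1/\theta$, where $\theta$ is the learning parameter. Both are explicit sums of independent indicators. The constant $C$ is absolute: it does not depend on $N$, $k$, $m$, $\theta$, or the schedule.

From this we obtain the worst-case probability of a deviation to within constant factors, provided $N$ is large and $k/N$ and $m/N$ stay away from 0 and 1 (Theorem 5.2). We also find the exact worst-case constants in the law of the iterated logarithm and in the normal range (Section 6). The last section treats nonreinforced trials, where matching can fail, and gives the exact extent of the failure under a bound on the experimenter's selectivity. Throughout, the geometric weighting of past trials in [6] may be replaced by any positive, decreasing, convex weighting with finite mean lag.

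The argument has two parts. The first is an extremal property of evenly spaced sequences, which is due to Bousch [3] and has antecedents in the work of Hajek [11] and Jenkinson [14]. The second, which we believe to be new, is a tail comparison for trials whose success probabilities are chosen in the light of earlier outcomes (Theorem 4.2). It is this part that covers contingent schedules at the cost of only a constant factor.

## 2. Axioms and Defined Notions

We fix one response out of any number of alternatives. Let $A_n$ indicate its occurrence on trial $n$, let $E_n$ indicate its reinforcement, and put
$$R_N=A_1+\dots+A_N,\qquad S_N=E_1+\dots+E_N .$$
Until Section 7, $E_n=0$ means that some other response is reinforced. We write $\{x\}$ for the fractional part of $x$, and $x_+$ for $\max(x,0)$.

**DEFINITION 2.1.** *Positive weights $a_0,a_1,\dots$ with sum one are* admissible *if the differences $d_l=a_{l-1}-a_l$ satisfy $d_1\ge d_2\ge\dots\ge0$, and the tails $r_n=\sum_{j\ge n}a_j$ have a finite sum $L=\sum_{n\ge0}r_n$.*

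**DEFINITION 2.2.** *Let admissible weights and a number $p_1\in[0,1]$ be given. A* schedule *is a probability space with increasing $\sigma$-fields $\mathcal F_n$ and indicator variables $A_n,E_n$ satisfying the following axioms for all $n\ge1$.*

*Axiom 1. $A_n$ and $E_n$ are $\mathcal F_n$-measurable.*

*Axiom 2. $P(A_n=1\mid\mathcal F_{n-1})=p_n$, where*
$$p_n=p_1r_{n-1}+\sum_{j=0}^{n-2}a_jE_{n-1-j}.\tag{2.1}$$

The model of [6] has $p_{n+1}=(1-\theta)p_n+\theta E_n$. For $0<\theta<1$ this is the case $a_j=\theta(1-\theta)^j$, with $L=1/\theta$. For $\theta=1$ we have $|R_N-S_N|\le1$, and there is nothing to study. Finite mixtures of geometric weights are also admissible, as are weights proportional to $(j+1)^{-s}$ with $s>2$.

Nothing is assumed about how $E_n$ is chosen. It may depend on $A_n$, on the whole past, or on the behavior of another player. Replacing $A_n,E_n,p_1$ by $1-A_n,1-E_n,1-p_1$ preserves the axioms. Summing 2.1 gives
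$$\Big|\sum_{n=1}^Np_n-S_N\Big|=\Big|\sum_{n=1}^N(p_1-E_n)r_{N-n}\Big|\le L,\tag{2.2}$$
which contains the theorem of Estes and Suppes.

**DEFINITION 2.3.** *The* regular schedule *of density $\rho\in[0,1]$ has $E_n=\lfloor n\rho\rfloor-\lfloor(n-1)\rho\rfloor$. Its* profile *is the function of period one*
$$q_\rho(\omega)=\sum_{j\ge0}a_j\big(\lfloor\omega-j\rho\rfloor-\lfloor\omega-(j+1)\rho\rfloor\big),$$
*and we put $\sigma^2(\rho)=\int_0^1q_\rho(1-q_\rho)\,d\omega$.*

Summation by parts gives, for $0\le\omega<1$,
$$q_\rho(\omega)=\sum_{l\ge1}d_l\lceil l\rho-\omega\rceil=\sum_{l\ge1}d_l\big(\lfloor l\rho\rfloor+\mathbf 1[\omega<\{l\rho\}]\big).\tag{2.3}$$
Thus $q_\rho$ is nonincreasing in $\omega$ on $[0,1)$ and nondecreasing in $\rho$. It has mean $\rho$, and it is not constant when $0<\rho<1$. In particular $\int|q_\rho-q_{\rho'}|=|\rho-\rho'|$, so $\int\varphi(q_\rho)$ is continuous in $\rho$ for every Lipschitz $\varphi$. Also $q_{1-\rho}(-\omega)=1-q_\rho(\omega)$ almost everywhere.

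If $\rho=k/N$, then 2.3 shows that the $N$ numbers $q_\rho(n\rho)$, $0\le n<N$, have the same distribution as $q_\rho(\omega)$ with $\omega$ uniform. Under the regular schedule of any density,
$$|p_n-q_\rho((n-1)\rho)|\le r_{n-1},\qquad \frac1N\sum_{n=1}^N\varphi(p_n)\to\int_0^1\varphi(q_\rho)\,d\omega\tag{2.4}$$
for continuous $\varphi$. The limit follows from periodicity when $\rho$ is rational and from equidistribution otherwise.

**DEFINITION 2.4.** *For $0\le k\le N$ and $\rho=k/N$, let $B_{N,k}$, $Y$, and $Y'$ be independent. Each is a sum of $N$ independent indicators, whose means are respectively*
$$q_\rho(n\rho),\qquad p_1r_n,\qquad(1-p_1)r_n\qquad(0\le n<N).$$

The variable $B_{N,k}$ has mean $k$ and variance $N\sigma^2(k/N)$. The means of $Y$ and $Y'$ are at most $L$, and $Y=0$ when $p_1=0$.

## 3. General Theorems on Reinforcement Sequences

The first theorem says that, among periodic sequences of a given density, the regular one has the least dispersed moving averages. It is Bousch's domination theorem [3] in the form that we need. We claim no novelty for it, and include a proof to keep the paper self-contained.

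**THEOREM 3.1 (Bousch).** *Let $d_1\ge d_2\ge\dots\ge0$ with $\sum ld_l<\infty$. Let $X:\mathbb Z\to\mathbb Z$ satisfy $X(n+N)=X(n)+k$, and let $X^*(n)=\lfloor nk/N\rfloor$. Put*
$$z(n)=\sum_{l\ge1}d_l\,[X(n)-X(n-l)],$$
*and define $z^*$ in the same way from $X^*$. Then $z$ and $z^*$ have the same sum over a period, and for every real $c$,*
$$\sum_{n=1}^N(z(n)-c)_+\ge\sum_{n=1}^N(z^*(n)-c)_+ .\tag{3.1}$$

PROOF. Both $z$ and $z^*$ sum to $k\sum ld_l$. We prove 3.1 by induction on $N$, for all the other data at once. By adding an integer multiple of $n$ to $X(n)$ we may assume $0\le k<N$. If $k=0$ or $d_1=0$, then $z^*=0$ and 3.1 is Jensen's inequality. This covers $N=1$.

Now let $0<\rho=k/N<1$ and $d_1>0$, and write $a(j)=\sum_{l>j}d_l$. Call $n$ *active* if $X^*(n)-X^*(n-1)=1$, that is, if $\{n\rho\}<\rho$. The value $z^*(n)$ is the right side of 2.3 at $\omega=\{n\rho\}$, so every active value exceeds every inactive value. Hence $c$ is either above all inactive values or below all active values.

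The second case reduces to the first on replacing $X(n)$ by $n-X(n)$ and $c$ by $\sum ld_l-c$. Indeed, $n-X^*(n)=\lceil n(1-\rho)\rceil$ is a translate of $\lfloor n(1-\rho)\rfloor$, up to an additive constant, and the identity $(c-z)_+=(z-c)_+-(z-c)$ makes the two inequalities equivalent. We therefore assume that $c$ is above all inactive values.

We first arrange that
$$z(n)<c+a(0)\quad\text{for all }n.\tag{3.2}$$
If $z(n)\ge c+a(0)$, lower $X$ by one on the residue class of $n$ modulo $N$. This removes $a(0)$ from $z(n)$ and then adds $d_l$ to $z(n+l)$ for each $l$, indices being read modulo $N$. The left side of 3.1 does not increase.

To see that this procedure stops, note that at any stage we may choose $n$ to minimize $X(n)-n\rho$. Then $X(n)-X(n-l)\le\lfloor l\rho\rfloor$ for all $l$, and so $z(n)\le\min z^*<c$. A class that has once been lowered has $z\ge c$ ever after. Consequently some class is never lowered.

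If the procedure went on forever, some class $n$ would therefore be lowered infinitely often and the class $n+1$ only finitely often. Since $d_1>0$, we would have $z(n+1)\to\infty$. This is impossible, because the values of $z$ have a fixed sum and stay bounded below. So 3.2 may be assumed.

Next let
$$t_i=\min\{n:X(n)\ge i\},\qquad u_i=\sum_{j\ge0}a(t_i-t_{i-j}).$$
The $t_i$ are nondecreasing, and $t_{i+k}=t_i+N$. If $t_{i-j}>t_i-l$, then $X(t_i-l)<i-j$. There are thus at most $i-X(t_i-l)$ such $j\ge0$, and
$$u_i\le\sum_ld_l\,[i-X(t_i-l)]=z(t_i)-a(0)\,[X(t_i)-i].$$
By 3.2, $u_i<c$ unless $X(t_i)=i$. The indices $i\in\{1,\dots,k\}$ with $X(t_i)=i$ have distinct $t_i$ modulo $N$. Hence
$$\sum_{n=1}^N(z(n)-c)_+\ge\sum_{i=1}^k(u_i-c)_+ .\tag{3.3}$$
For $X^*$, the times $t_i^*=\lceil i/\rho\rceil$ are exactly the active ones and $u_i^*=z^*(t_i^*)$. In that case 3.3 is an equality.

Finally, put $l_j=\lfloor j/\rho\rfloor$ and $d'_j=d_{l_j+1}$ for $j\ge1$. The $d_j'$ are nonincreasing, and $d'_j\le d_j$. Convexity of $a$ gives
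$$a(s)\ge a(l_j)-d_j'(s-l_j)\qquad(s=0,1,2,\dots),$$
with equality at $s=l_j$ and $s=l_j+1$. These two are the only possible values of $t_i^*-t^*_{i-j}$. With the finite constant $K=a(0)+\sum_{j\ge1}[a(l_j)+l_jd_j']$, we obtain
$$u_i\ge K+\sum_{j\ge1}d_j'\,[(-t_i)-(-t_{i-j})],$$
with equality for $X^*$.

The function $i\mapsto-t_i$ satisfies the hypothesis of the theorem with $(k,-N)$ in place of $(N,k)$. Its regular counterpart is $\lfloor-iN/k\rfloor=-t_i^*$. As $k<N$, the inductive hypothesis gives $\sum_{i=1}^k(u_i-c)_+\ge\sum_{i=1}^k(u_i^*-c)_+$. Together with 3.3 this proves 3.1. Q.E.D.

The next theorem carries this over to a finite experiment. It holds for each sequence of reinforcements separately, and so under every schedule.

**THEOREM 3.2.** (i) *If $S_N\le k\le N$ and $\rho=k/N$, then for every $c\ge0$,*
$$\sum_{n=1}^N\min(p_n,c)\le\sum_{n=0}^{N-1}\min(q_\rho(n\rho),c)+\sum_{n=0}^{N-1}\min(p_1r_n,c).$$
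(ii) *If $\varphi$ is concave on $[0,1]$ with Lipschitz constant $\lambda$, then*
$$\sum_{n=1}^N\varphi(p_n)\le N\int_0^1\varphi(q_{S_N/N})\,d\omega+\lambda L .$$

PROOF. Changing an $E_n$ from 0 to 1 lowers none of the numbers 2.1, so we may take $S_N=k$. Extend $E_1,\dots,E_N$ periodically, and let $X$ have these increments. Then $z^*(n)=q_\rho(n\rho)$ and
$$-r_{n-1}\le p_n-z(n-1)\le p_1r_{n-1}.$$
Part (i) follows from 3.1, since $\min(x,c)=x-(x-c)_+$ is nondecreasing and subadditive for $x\ge0$.

For (ii), $\varphi$ is a uniform limit of affine functions minus nonnegative combinations of functions $(x-c)_+$. Theorem 3.1 therefore gives $\sum\varphi(z(n))\le\sum\varphi(z^*(n))$. Replacing $z(n-1)$ by $p_n$ costs at most $\lambda L$. Q.E.D.

## 4. Sums of Dependent Random Variables

For independent trials, spreading out the success probabilities while keeping their sum fixed lowers the expectation of every convex function of the number of successes (Hoeffding [12], Gleser [9]). This principle fails when the probabilities may depend on earlier outcomes.

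For example, let $Z$ count the successes in independent trials with probabilities $(\frac34,\frac34,\frac14,\frac14)$. Let $R$ count them in a series that begins with probability $\frac12$, and continues with $(\frac34,\frac34,0)$ after a success and with $(1,\frac14,\frac14)$ after a failure. On either branch the four probabilities majorize those of $Z$. Nevertheless $E(R-2)_+=80/256$, while $E(Z-2)_+=78/256$.

We shall show that a comparison of tails does hold, up to a constant factor. In this section $C$ denotes positive absolute constants, not always the same.

We need first to know that a martingale cannot be steered into a small interval if its total conditional variance is nearly prescribed. The method is Lindeberg's, as applied to martingales by Bolthausen [2]. His normal approximation would cost a logarithmic factor here, and we avoid that loss by estimating intervals directly.

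**THEOREM 4.1.** *Let $M_n=\xi_1+\dots+\xi_n$ be a martingale with $M_0=0$ and $|\xi_n|\le1$, and let $V_n=\sum_{j\le n}E(\xi_j^2\mid\mathcal F_{j-1})$. For $h\ge1$ and $v>0$,*
$$P\big(|M_N|\le h,\ |V_N-v|\le h^2\big)\le Ch/\sqrt v .$$

PROOF. Let $\delta\in(0,1]$ be an absolute constant, to be chosen below. After multiplying $M$ by $\delta/h$, it suffices to prove
$$P(|M_N|\le1,\ |V_N-v|\le1)\le C/\sqrt v\tag{4.1}$$
when $|\xi_n|\le\delta$. The constants in the following argument do not depend on $\delta$.

Continue the martingale after time $N$ by independent steps $\pm\delta$. For $u\ge0$ put
$$\nu(u)=\max\{n:V_n\le u\},\qquad Q(u)=\sup_xP(|M_{\nu(u)}-x|\le1).$$
Since $V_{n+1}$ is $\mathcal F_n$-measurable, $\nu(u)$ is a stopping time. It is bounded, and $u-1\le V_{\nu(u)}\le u$. We claim that
$$Q(u)\le C(1+u)^{-1/2}.\tag{4.2}$$

Let $g(y,s)=s^{-1/2}e^{-y^2/2s}$ and $\Psi(y,s)=(s+y^2)^{-2}$. Then $g_s=\frac12g_{yy}$. In the region $s\ge1$ we have $|g_{yyy}|+|g_{ss}|\le C\Psi$, and $\Psi$ changes by at most an absolute factor when $y$ and $s$ move by at most one.

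Fix $u$ and $x$, and set $G_n=g(M_n-x,1+u-V_n)$ for $n\le\nu(u)$. Write $\eta_n=V_n-V_{n-1}$. On the $\mathcal F_{n-1}$-measurable event $\{V_n\le u\}$, expand $G_n$ and $G_{n-1}$ about the point $(M_{n-1}-x,\,1+u-V_n)$, the former in $y$ and the latter in $s$. The terms $\xi_ng_y$ and $\frac12\xi_n^2g_{yy}-\eta_ng_s$ have conditional mean zero. Both $E(|\xi_n|^3\mid\mathcal F_{n-1})$ and $\eta_n^2$ are at most $\delta\eta_n$. Hence
$$E(G_n-G_{n-1}\mid\mathcal F_{n-1})\le C\delta\,\eta_n\,\Psi(M_{n-1}-x,\,1+u-V_{n-1}).$$

For $V_{n-1}\le w<V_n$ we have $\nu(w)=n-1$, and $\Psi$ decreases in $s$. Summing over $n$ therefore gives
$$EG_{\nu(u)}\le(1+u)^{-1/2}+C\delta\int_0^uE\,\Psi(M_{\nu(w)}-x,\,1+u-w)\,dw .$$
The left side is at least $C^{-1}P(|M_{\nu(u)}-x|\le1)$. Dividing the line into unit intervals shows that the integrand is at most $CQ(w)(1+u-w)^{-3/2}$. Splitting the range at $u/2$ shows that
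$$\int_0^u(1+w)^{-1/2}(1+u-w)^{-3/2}\,dw\le C(1+u)^{-1/2}.$$
For any $u_0$, the finite number $K=\sup_{u\le u_0}(1+u)^{1/2}Q(u)$ thus satisfies $K\le C+C\delta K$. We choose $\delta$ so that $C\delta\le\frac12$, and 4.2 follows.

To prove 4.1 we may assume $v\ge4$. Put $\nu=\nu(v-2)$, and let $W$ be the maximum of $|M_n-M_\nu|$ over $\nu\le n\le\nu(v+1)$. The conditional variances over this stretch add up to at most 4. Kolmogorov's inequality gives $P(W\ge y\mid\mathcal F_\nu)\le4/y^2$.

On the event in 4.1 we have $\nu<N\le\nu(v+1)$, and so $W\ge|M_\nu|-1$. Its probability is therefore at most
$$E\min\big(1,\ 4/(|M_\nu|-1)_+^2\big)\le CQ(v-2)\le C/\sqrt v .$$
Q.E.D.

We come now to the comparison. Bentkus [1] compared martingale tails with binomial tails up to a constant factor. In the following theorem the comparison trials may have unequal probabilities, and the hypothesis concerns only the unordered list of conditional probabilities along each path.

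The proof uses Cramér's change of measure, as in [10], and recovers a factor of the kind studied for independent sums by Talagrand [19]. The main point is that a path must pay an exponential price for altering either the drift or the variance under the new measure.

**THEOREM 4.2.** *Let $A_1,\dots,A_N$ be any adapted indicators, with $p_n=P(A_n=1\mid\mathcal F_{n-1})$ and sum $R$. Let $Z$ be a sum of independent indicators with fixed means $q_1,\dots,q_K$. Let $G$ be the event that*
$$\sum_{n=1}^N\min(p_n,c)\le\sum_{j=1}^K\min(q_j,c)\quad\text{for all }c\in[0,1].$$
*Then for every integer $m$,*
$$P(\{R\ge m\}\cap G)\le C\,P(Z\ge m).$$

PROOF. We use two classical facts about a sum of independent indicators. Its distribution is unimodal. If its mean is an integer, that integer is both a mode [4] and a median [15].

If $m\le EZ$, then $P(Z\ge m)\ge\frac12$; for positive $m$ this is seen by lowering the $q_j$ until their sum is $m$. So let $m>EZ$. We may discard the $q_j$ that vanish. We may also assume $K>m$, since we can append small positive $q_j$, which only enlarges $G$, and afterwards let them tend to zero.

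For $t>0$ define
$$w(p)=1+(e^t-1)p,\qquad\ell=\log w,\qquad f(p)=\frac{e^tp}{w(p)},\qquad b=f(1-f).$$
As $t$ runs from 0 to $\infty$, the sum $\sum f(q_j)$ increases from $EZ$ to $K$. Choose $t$ so that this sum equals $m$, and put
$$I=tm-\sum\ell(q_j),\qquad v=\sum b(q_j)>0,\qquad h=\frac1{1-e^{-t}} .$$
Note that $\max(1,1/t)\le h\le1+1/t$. We shall prove
$$P(\{R\ge m\}\cap G)\le Ce^{-I}\min(1,h/\sqrt v),\tag{4.3}$$
$$P(Z\ge m)\ge C^{-1}e^{-I}\min(1,h/\sqrt v).\tag{4.4}$$

Write $D(\psi)=\sum_j\psi(q_j)-\sum_n\psi(p_n)$. A smooth $\psi$ with $\psi(0)=0$ satisfies
$$\psi(p)=\psi'(1)\,p-\int_0^1\psi''(c)\min(p,c)\,dc .$$
On $G$, therefore, $D(\psi)\ge0$ whenever such a $\psi$ is concave and $\psi'(1)\ge0$.

With $u=1/w\in(0,1]$ we have $f=h(1-u)$. Differentiation gives
$$\ell''=-(e^t-1)^2u^2,\qquad f''=2hu\,\ell'',\qquad b''=h^2\,(6u^2-4u+2u/h)\,\ell'',$$
$$\ell'(1)=1/h,\qquad f'(1)=-b'(1)=e^{-t}.$$
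Since $|6u^2-4u+2u/h|\le4$, the preceding remark applies to each of $\ell$, $f$, $2h\ell-f$, and $4h^2\ell\pm b$. Putting $\Delta=D(\ell)$, we conclude that on $G$,
$$\Delta\ge0,\qquad0\le D(f)\le2h\Delta,\qquad|D(b)|\le4h^2\Delta.\tag{4.5}$$

Let $\tilde P$ have density $\prod_ne^{tA_n}/w(p_n)$ with respect to $P$. Each factor has conditional mean one, and under $\tilde P$ the conditional probability of $A_n=1$ is $f(p_n)$. Moreover,
$$P(\{R\ge m\}\cap G)=e^{-I}\,\tilde E\big[e^{-t(R-m)-\Delta};\ \{R\ge m\}\cap G\big].\tag{4.6}$$
The $\tilde P$-martingale with increments $A_n-f(p_n)$ has
$$M_N=R-m+D(f),\qquad V_N=v-D(b).$$

For an integer $j\ge1$, consider the part of $\{R\ge m\}\cap G$ on which $j-1\le t(R-m)+\Delta<j$. There 4.5 gives $|M_N|\le2hj$ and $|V_N-v|\le(2hj)^2$. By Theorem 4.1, this part has $\tilde P$-probability at most $Chj/\sqrt v$. The expectation in 4.6 is thus at most $\sum_je^{1-j}Chj/\sqrt v$. It is also at most one, and 4.3 follows.

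The same change of measure applied to $Z$ gives
$$P(Z\ge m)=e^{-I}\,\tilde E[e^{-t(Z-m)};\ Z\ge m],$$
where $Z$ is now a sum of independent indicators with mean $m$ and variance $v$. Let $s=\lceil2\sqrt v\rceil$. Since $m$ is a median, Chebyshev's inequality gives $\tilde P(m\le Z<m+s)\ge\frac14$.

Since $m$ is a mode, the first $s'=\min(s,\lfloor1/t\rfloor+1)$ of these $s$ values carry probability at least $s'/4s$. On them $e^{-t(Z-m)}\ge e^{-1}$. Finally, $\lfloor1/t\rfloor+1\ge h/2$, and either $s=1$ or $s\le4\sqrt v$. Hence $s'/s\ge\min(1,h/(8\sqrt v))$, which proves 4.4. Q.E.D.

## 5. The General Matching Theorem

We can now state the main result. Apart from a constant factor and an allowance for the initial response probability, no way of timing the reinforcements makes a departure from matching more probable than even spacing does.

**THEOREM 5.1.** *There is an absolute constant $C$ such that for all admissible weights, every $p_1$, every schedule, and all integers $N\ge1$, $0\le k\le N$, and $m$,*
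$$P(R_N\ge m,\ S_N\le k)\le C\,P(B_{N,k}+Y\ge m),\tag{5.1}$$
$$P(R_N\le m,\ S_N\ge k)\le C\,P(B_{N,k}-Y'\le m).\tag{5.2}$$

PROOF. Apply Theorem 4.2 with $Z=B_{N,k}+Y$. By Theorem 3.2(i), the event $\{S_N\le k\}$ is contained in $G$. This gives 5.1.

For 5.2, apply 5.1 to $1-A_n$, $1-E_n$, and $1-p_1$, and note that $B_{N,N-k}$ has the distribution of $N-B_{N,k}$. Q.E.D.

To illustrate, take the model of [6] with $p_1=0$, and suppose that the response is reinforced on at most half of $2k$ trials. However those trials are chosen, the upper tail of $R_{2k}$ is at most $C$ times that of a sum of two independent binomial variables. Each has $k$ trials, and their success probabilities are $1/(2-\theta)$ and $(1-\theta)/(2-\theta)$.

The next theorem evaluates the bound and shows that the regular schedule attains it up to a constant factor. Put
$$J(\alpha,\rho)=\sup_{t\in\mathbb R}\Big\{t\alpha-\int_0^1\log\big[1+(e^t-1)q_\rho(\omega)\big]\,d\omega\Big\}.$$

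**THEOREM 5.2.** *Given admissible weights and $\varepsilon>0$, there are positive numbers $c_1,c_2,N_0$ with the following property. Let $N\ge N_0$, let $k$ and $m$ be integers with $\varepsilon N\le k\le m\le(1-\varepsilon)N$, and put*
$$H=\frac{\exp[-NJ(m/N,\,k/N)]}{1+(m-k)/\sqrt N}.$$
*Then for every $p_1$,*
$$c_1H\le P^*(R_N\ge m)\le\sup P(R_N\ge m,\ S_N=k)\le c_2H,$$
*where $P^*$ is the regular schedule of density $k/N$ and the supremum is over all schedules.*

PROOF. The middle inequality holds because $S_N=k$ under $P^*$. Let $Z$ be either $B_{N,k}+Y$, or $R_N$ under $P^*$. By Theorem 5.1 it suffices to show that $P(Z\ge m)\asymp H$ in both cases. Here $\asymp$ means that the ratio lies between two positive constants, and all implied constants depend only on $\varepsilon$ and the weights.

In both cases $Z$ is a sum of independent indicators. By Definition 2.4 and the first part of formula 2.4, its list of means differs from that of $B_{N,k}$, padded with zeros if necessary, by at most $L$ in total absolute value.

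Any $\lceil1/\varepsilon\rceil$ consecutive terms of the regular sequence include both a 0 and a 1. Hence $\eta\le q_{k/N}\le1-\eta$, where $\eta=a_{\lceil1/\varepsilon\rceil}$. Fix $T>0$ so large that $e^T\eta/[1+(e^T-1)\eta]>1-\varepsilon/2$.

Let $\kappa$ and $\kappa_0$ be the logarithms of the moment generating functions of $Z$ and $B_{N,k}$. For $0\le t\le T$, the functions $\ell,f,b$ of Section 4 are uniformly Lipschitz in $p$. So $\kappa-\kappa_0$ and its first two derivatives are $O(1)$ on $[0,T]$. On that interval $\kappa_0''\asymp N$, while $\kappa_0'(0)=k$ and $\kappa_0'(T)\ge m+\varepsilon N/2$.

For large $N$ it follows that $\kappa''\asymp N$ on $[0,T]$ and $\kappa'(T)>m$. Therefore
$$I:=\sup_{t\ge0}\,[tm-\kappa(t)]=NJ(m/N,k/N)+O(1),$$
both suprema being attained in $[0,T]$.

If $m\le EZ$, then $I=0$ and $m-k\le L$. Thus $H\asymp1$, and $P(Z\ge m)\ge\frac12$.

If $m>EZ$, the solution of $\kappa'(t)=m$ satisfies $t\asymp(m-EZ)/N$, and we have $h\asymp1/t$ and $v\asymp N$. Applying 4.3 and 4.4 to the indicators of $Z$ itself gives
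$$P(Z\ge m)\asymp e^{-I}\min\Big(1,\frac{\sqrt N}{m-EZ}\Big).$$
Since $|EZ-k|\le L$, the right side is $\asymp H$. Q.E.D.

Lower tails are obtained by symmetry. The exponent for coin tossing is
$$\alpha\log\frac\alpha\rho+(1-\alpha)\log\frac{1-\alpha}{1-\rho},$$
and it results from replacing $q_\rho$ by its mean in the definition of $J$. Because $q_\rho$ is not constant, Jensen's inequality shows that $J(\alpha,\rho)$ is strictly larger whenever $\alpha\ne\rho$ and both lie in $(0,1)$. The gain over the coin-tossing bound is thus exponential in $N$, and by Theorem 5.2 only a constant factor remains to be gained.

## 6. Some General Limit Theorems

For smaller deviations, the place of $J$ is taken by $\sigma^2$, which we now compute. Put $\beta_l=\{l\rho\}(1-\{l\rho\})$. The indicators with indices $j$ and $l$ in 2.3 have covariance $\frac12(\beta_j+\beta_l-\beta_{|j-l|})$. Hence
$$\sigma^2(\rho)=\rho(1-\rho)-\sum_{l\ge1}\beta_l\sum_{j\ge1}d_j(d_l-d_{j+l}).$$
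In the model of [6] this becomes
$$\sigma^2(\rho)=\rho(1-\rho)-\frac{\theta^3}{2-\theta}\sum_{l\ge1}(1-\theta)^{l-1}\{l\rho\}(1-\{l\rho\}).\tag{6.1}$$

We shall also use the bounds
$$2a_0a_1\min(\rho,1-\rho)\le\sigma^2(\rho)\le\chi\min(\rho,1-\rho),\qquad\chi=1-\sum_ja_j^2 .\tag{6.2}$$
To verify them, write $q_\rho=\sum a_jx_j$ as in Definition 2.3, where each $x_j$ is an indicator with mean $\rho$. Then $\sigma^2=\sum_{j\ne l}a_ja_l\int x_j(1-x_l)$. Each integral is at most $\min(\rho,1-\rho)$. Equality holds when $|j-l|=1$, because a regular sequence has no two adjacent ones if $\rho\le\frac12$ and no two adjacent zeros if $\rho\ge\frac12$. For geometric weights, $\chi=2(1-\theta)/(2-\theta)$.

The first limit theorem gives the rate of matching for an individual subject. Like the theorem of Estes and Suppes, it allows reinforcements to be arbitrarily rare and does not require a limiting proportion.

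**THEOREM 6.1.** *Let $v_N=N\sigma^2(S_N/N)$. Under every schedule, almost surely on the event that $S_N\to\infty$,*
$$\limsup_{N\to\infty}\ \sqrt{\frac{S_N}{2\log\log S_N}}\ \Big|\frac{R_N}{S_N}-1\Big|\le\sqrt\chi .\tag{6.3}$$
*Almost surely on the event that both $S_N\to\infty$ and $N-S_N\to\infty$,*
$$\limsup_{N\to\infty}\frac{|R_N-S_N|}{\sqrt{2v_N\log\log v_N}}\le1.\tag{6.4}$$
*Equality holds almost surely in 6.3 if $E_n=1$ exactly when $n$ is a square. It holds almost surely in 6.4 under every regular schedule with $0<\rho<1$.*

PROOF. Put $M_N=\sum_{n\le N}(A_n-p_n)$ and $V_N=\sum_{n\le N}p_n(1-p_n)$. By formula 2.2, Theorem 3.2(ii), and 6.2,
$$|R_N-S_N-M_N|\le L,\qquad V_N\le v_N+L\le\chi S_N+L.\tag{6.5}$$
A martingale with bounded increments converges almost surely where $V_N$ stays bounded. Where $V_N\to\infty$, it satisfies $\limsup|M_N|/\sqrt{2V_N\log\log V_N}=1$ almost surely ([8], [18]). Both inequalities follow, since 6.2 ensures that $v_N\to\infty$ on the event considered in 6.4.

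Under a regular schedule, formula 2.4 and the continuity of $\sigma^2$ give $V_N/v_N\to1$. This yields equality in 6.4.

Under the schedule of squares, consider the trials $j^2<n\le(j+1)^2$. On these, the $p_n$ differ from $a_{n-1-j^2}$ by a total of at most $\sum_{i\ge2j-1}r_i$, which tends to zero. Their contribution to $V$ therefore tends to $\sum a_i(1-a_i)=\chi$. Hence $V_N/S_N\to\chi$, and equality holds in 6.3. Q.E.D.

The second theorem concerns deviations of order $\sqrt N$. In this range, the best use of contingent reinforcement asymptotically doubles the probability obtained from even spacing. Let $\Phi$ be the standard normal distribution function.

**THEOREM 6.2.** *Let $k_N$ be integers with $k_N/N\to\rho\in(0,1)$, and let $x>0$. Then, the supremum being over all schedules,*
$$\lim_{N\to\infty}\ \sup P\big(R_N-S_N\ge x\sigma(\rho)\sqrt N,\ S_N=k_N\big)=2[1-\Phi(x)].$$
*Under the regular schedules of density $k_N/N$, the limit is $1-\Phi(x)$.*

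PROOF. Write $\sigma=\sigma(\rho)$. Under the regular schedules the responses are independent and $V_N/N\to\sigma^2$. The last assertion is then the central limit theorem.

For any sequence of schedules, continue $M$ after trial $N$ by independent steps $\pm1$, and define $\nu(u)$ as in Theorem 4.1. The invariance principle for arrays of martingales with uniformly bounded increments and infinite total conditional variance [5] states that $s\mapsto M_{\nu(sN)}/\sqrt N$ converges in law to a standard Brownian motion $W$. By 6.5, for every $\eta>0$ the upper limit of our probabilities is at most
$$P\Big(\max_{s\le\sigma^2+\eta}W_s\ge x\sigma-\eta\Big).$$
By the reflection principle, this tends to $2[1-\Phi(x)]$ as $\eta\to0$.

For the converse, follow the regular schedule until $M_n$ first reaches $(x+\eta)\sigma\sqrt N$. The probability that this happens by trial $N$ tends to $2[1-\Phi(x+\eta)]$. When it happens, give the rest of the $k_N$ reinforcements on consecutive trials, and give none afterwards.

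After $j$ equal values of $E$ in succession we have $p(1-p)\le r_j$. The conditional variance accumulated after the switch is therefore at most $2L$. By Chebyshev's inequality, the subsequent change in $M$ is $o(\sqrt N)$ in probability. Using 6.5 and letting $\eta\to0$ completes the proof. Q.E.D.

Theorem 6.2 supplies exact asymptotic critical values for a one-sided test of the model when the weights and the total number of reinforcements are fixed but the schedule is unknown. It also shows that the constant in Theorem 5.1 cannot be less than 2. We have not determined its best value.

## 7. Applications to Nonreinforced Trials

The model of [6] also permits trials on which no response is reinforced and the response probabilities stay unchanged. Theorem 7.4 of [6] shows that the probabilities still match when these trials are deleted. The discussion at the end of that section draws the same conclusion for the observed responses. That step needs a further hypothesis, because the decision to withhold reinforcement may depend on the response just made. We now find exactly how much such selection can do.

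Let $K_n$ be the $\mathcal F_n$-measurable indicator that some response is reinforced on trial $n$. In Axiom 2, let $p_n$ now be computed from the list of earlier reinforced trials alone. Let $s_n$ and $s_n'$ be the conditional probabilities of $K_n=1$, given $\mathcal F_{n-1}$ and given $A_n=1$ or $A_n=0$ respectively.

**DEFINITION 7.1.** *A schedule has* selectivity at most $\Gamma$, *where $1\le\Gamma<\infty$, if $s_n\le\Gamma s_n'$ and $s_n'\le\Gamma s_n$ for all $n$.*

Write $\bar R_N$ and $\bar S_N$ for the proportions of occurrences and of reinforcements of our response among the first $N$ reinforced trials. Put $f_\gamma(p)=\gamma p/[1+(\gamma-1)p]$.

**THEOREM 7.2.** *Let the selectivity be at most $\Gamma$. Almost surely on the event that infinitely many trials are reinforced, every limit point $(\alpha,\rho)$ of $(\bar R_N,\bar S_N)$ satisfies*
$$\int_0^1f_{1/\Gamma}(q_\rho)\,d\omega\le\alpha\le\int_0^1f_\Gamma(q_\rho)\,d\omega.\tag{7.1}$$
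*Conversely, every pair with $0\le\rho\le1$ that satisfies 7.1 is the almost sure limit under some such schedule.*

PROOF. Put $U_n=K_n[A_n-f_\Gamma(p_n)]$. Then $U_n^2\le K_n$, and
$$E(U_n\mid\mathcal F_{n-1})=\frac{p_n(1-p_n)(s_n-\Gamma s_n')}{1+(\Gamma-1)p_n}\le0.$$
We have $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. So for $0<\eta\le\frac12$, the process $\exp\sum_{j\le n}(\eta U_j-\eta^2K_j)$ is a nonnegative supermartingale, and it is almost surely bounded. Letting $\eta\to0$ along a sequence gives $\limsup\sum U_j/\sum K_j\le0$ almost surely where $\sum K_j=\infty$.

The function $f_\Gamma$ is concave and Lipschitz. Theorem 3.2(ii), applied to the reinforced trials, now gives the upper bound in 7.1. The lower bound follows by symmetry.

For the converse, take $s_n$ and $s_n'$ to be positive constants with ratio $\gamma\in[1/\Gamma,\Gamma]$. On the reinforced trials use the regular sequence of density $\rho$. The responses on those trials are then independent, and each has probability $f_\gamma(p)$, where $p$ is the corresponding response probability under the regular schedule. By formula 2.4 and the strong law of large numbers, $\bar R_N\to\int f_\gamma(q_\rho)$ almost surely. As $\gamma$ varies, this integral covers the interval in 7.1. Q.E.D.

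When $\Gamma=1$ the interval reduces to the point $\rho$, and the responses match. When $\Gamma>1$ and $0<\rho<1$, it contains $\rho$ in its interior. Deleting nonreinforced trials is therefore harmless if they are chosen without regard to the current response. Otherwise it can produce a lasting bias, whose exact range is given by 7.1.
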